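# The entropy jump of Newton's method at the convergence radius under majorant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the center and radial majorant conditions of Argyros and Hilout imply about Newton's method on balls larger than the convergence ball. The spaces are real, and the radial majorant $f$ is assumed to be $C^2$ for $t>0$ with $tf''(t)$ nondecreasing. This includes the Hölder and Lipschitz cases. On the line, the largest topological entropy allowed by the conditions is zero up to the optimal convergence radius and then jumps by an explicit amount greater than $\log 2$. If $f'$ is convex, we determine it for every radius. In dimension at least two it is infinite on every ball larger than the optimal one. If the derivative is Lipschitz in the ordinary sense, the jump in dimension $d$ is at most $d$ times the scalar jump, with equality for the maximum norm.

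*MSC:* 65J15, 65H05, 49M15, 37B40, 37E05

*Keywords:* Newton's method; Banach space; Majorant condition; Radius of convergence; Topological entropy

## 1. Introduction

Let $F$ be a continuously differentiable operator between real Banach spaces, and let $x^*$ be a solution of
$$F(x)=0 \tag{1.1}$$
at which the derivative is invertible. Newton's method (NM) is the iteration
$$x_{n+1}=N_F(x_n),\qquad N_F(x)=x-F'(x)^{-1}F(x). \tag{1.2}$$
A local convergence theorem turns a bound on the variation of $F'$ into a ball about $x^*$ from which (1.2) converges.

For a Lipschitz constant $L$, the radius $2/(3L)$ is due to Rheinboldt [9] and to Traub and Woźniakowski [12]. Wang [14], Wang and Li [15] and Ferreira [4] used a majorant function $f$ that controls $F'$ only along rays issuing from $x^*$. Argyros and Hilout [1] added a center majorant $f_0$, which in the Lipschitz case enlarges the radius to $2/(2L_0+L)$.

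The classical examples that limit such theorems [4,12,14] have a cycle of period two on the boundary of the ball. They leave open whether a weaker conclusion survives on a larger ball. One might hope, for instance, that every orbit which stays in a slightly larger ball approaches a cycle, or at least that complicated behavior sets in gradually.

It has long been known that NM can be chaotic; see Saari and Urenko [11] and Hurley and Martin [5]. Later work treats prescribed attracting cycles [2], typical $C^1$ functions [3] and the entropy of a particular polynomial family [16]. We know of no earlier result that relates the amount of chaos to the hypotheses of a local convergence theorem.

Let $H(r)$ be the supremum, over all equations satisfying the conditions of [1], of the topological entropy of NM in the ball of radius $r$. We compute $H$ on the real line when $f$ is $C^2$ and $f'$ is convex. For example, if $L_0=L=1$, then
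$$
H(r)=\begin{cases}
0, & r\le 2/3,\\[1mm]
\log\dfrac{2r}{1+3r-\sqrt{10r^2+4r}}, & 2/3<r<1+\sqrt2,\\[3mm]
\infty, & r\ge 1+\sqrt2 .
\end{cases} \tag{1.3}
$$
Thus $H$ jumps from $0$ to $\log4$ at the classical radius. On the other hand, the hypotheses keep it finite beyond both the invertibility radius $1$ and the uniqueness radius $2$.

More generally, we find the exact scalar jump whenever $tf''(t)$ is nondecreasing. Under the same assumption, in dimension at least two, NM can reproduce any continuous interval map arbitrarily close to the convergence ball. This is a consequence of the radial form of the majorant condition: it is impossible in finite dimension under an ordinary Lipschitz condition.

Section 2 contains the main theorem and its proof. Section 3 treats Hölder and Lipschitz conditions and gives examples.

## 2. Entropy analysis for NM

We write $U(0,r)$ and $\overline U(0,r)$ for the open and closed balls of a real Banach space $\mathcal X$. NM commutes with translations and is unchanged when $F$ is replaced by $F'(x^*)^{-1}F$. We therefore take $x^*=0$ and $F'(0)=I$.

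Let $0<R\le\infty$, and let $f_0,f:[0,R)\to\mathbb R$ be continuously differentiable. We assume:

- $(\mathcal C_1)$ $f_0(0)=f(0)=0$ and $f_0'(0)=f'(0)=-1$;
- $(\mathcal C_2)$ $f_0'$ and $f'$ are strictly increasing, and $f'-f_0'$ is nondecreasing;
- $(\mathcal C_3)$ $f\in C^2(0,R)$, and $tf''(t)$ is nondecreasing.

Put $\omega_0=f_0'+1$ and $\omega=f'+1$. Let $\mathcal A(\mathcal X)$ be the convex set of $C^1$ operators $F:U(0,R)\to\mathcal X$ with $F(0)=0$ that satisfy the two conditions of [1]:
$$\|F'(x)-I\|\le\omega_0(\|x\|), \tag{2.1}$$
$$\|F'(x)-F'(\theta x)\|\le\omega(\|x\|)-\omega(\theta\|x\|)\qquad(0\le\theta\le1). \tag{2.2}$$

Requiring $f'-f_0'$ to be nondecreasing loses no generality. Indeed, replacing $\omega_0(t)$ by $\min_{0\le s\le t}\{\omega_0(s)+\omega(t)-\omega(s)\}$ achieves it without changing $\mathcal A(\mathcal X)$.

Condition $(\mathcal C_3)$ is an additional restriction, of the type used in [4, Theorem 14]. It implies that $f''>0$ and that $\omega(t)-\omega(\theta t)$ is nondecreasing in $t$. On the line, (2.2) says that $F'$ is locally absolutely continuous with $|F''(x)|\le f''(|x|)$ almost everywhere.

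Write $h(T)$ for the topological entropy of a continuous self-map $T$ of a compact metric space. For $0<r<R$ define
$$h(F,r)=\sup_K h(N_F|_K),\qquad H_{\mathcal X}(r)=\sup_{F\in\mathcal A(\mathcal X)}h(F,r).$$
Here $K$ ranges over the compact subsets of $\overline U(0,r)$ on which $F'$ is invertible and which $N_F$ maps into themselves.

We say that $F$ *realizes* a continuous map $T:[0,1]\to[0,1]$ in $U(0,r)$ if there are injective affine maps $\iota_\pm:[0,1]\to U(0,r)$, with disjoint images on which $F'$ is invertible, such that
$$N_F(\iota_\pm(\xi))=\iota_\mp(T(\xi))\qquad(0\le\xi\le1).$$
In that case NM fails to converge from every point of two segments, and $h(F,r)\ge h(T)$.

**Theorem 2.1.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$. Suppose that the strictly increasing function*
$$\psi(t)=\omega_0(t)+\int_0^1\min\{\omega_0(t)+\omega_0(\theta t),\ \omega(t)-\omega(\theta t)\}\,d\theta$$
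*takes the value $1$ at a point $\rho\in(0,R)$. Define*
$$m(t,q)=\int_0^t\max\{1-\omega_0(s),\ q-\omega(t)+\omega(s)\}\,ds,$$
$$\beta(t)=\min\{q\ge1-\omega_0(t):\ m(t,q)\le2tq\},$$
$$\sigma=\sup\{t\in(0,R):\ \beta>0\text{ on }(0,t]\},$$
*and, for $\rho\le r<\sigma$,*
$$\lambda(r)=\frac{2rf''(r)}{\beta(r)},\qquad \overline\lambda(r)=\max_{\rho\le t\le r}\frac{(r+t)^2f''(t)}{2r\beta(r)}.$$
*Then $\sigma>\rho$, and the following statements hold.*

*(a) For every $\mathcal X$ and every $F\in\mathcal A(\mathcal X)$, NM converges to $0$ from each point of $U(0,\rho)$. Moreover, $H_{\mathcal X}(r)=0$ for $r<\rho$, and $H_{\mathbb R}(\rho)=0$.*

*(b) Let $\rho<r<\sigma$. Every self-map of $[0,1]$ with Lipschitz constant less than $\lambda(r)$ is realized in $U(0,r)$ by some $F\in\mathcal A(\mathbb R)$, and*
$$\log\lambda(r)\le H_{\mathbb R}(r)\le\log\overline\lambda(r). \tag{2.3}$$
*In particular,*
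$$\lim_{r\downarrow\rho}H_{\mathbb R}(r)=\log\frac{2\rho f''(\rho)}{|f_0'(\rho)|}>\log2. \tag{2.4}$$

*(c) If $f'$ is convex, then $H_{\mathbb R}(r)=\log\lambda(r)\ge\log4$ for $\rho<r<\sigma$.*

*(d) If $\sigma\le r<R$, then $H_{\mathbb R}(r)=\infty$.*

*(e) If $\dim\mathcal X\ge2$ and $\rho<r<R$, then every continuous self-map of $[0,1]$ is realized in $U(0,r)$ by some $F\in\mathcal A(\mathcal X)$. In particular, $h(F,r)=\infty$ for some $F\in\mathcal A(\mathcal X)$.*

The proof is divided into six lemmas. It uses the following standard facts.

**(E1)** Entropy does not increase on passing to a factor or to a compact invariant subset. It is additive on products, and $h(T^2)=2h(T)$. By the variational principle and Poincaré recurrence, it is unchanged on restriction to a compact invariant set containing all recurrent points. See [13].

**(E2)** Let $T$ be a self-map of a compact subset of a $d$-dimensional normed space. Let $\mu\ge1$ and $\delta>0$. If $\|Tx-Ty\|\le\mu\|x-y\|$ whenever $\|x-y\|\le\delta$, then $h(T)\le d\log\mu$ (cf. [6, Section 3.2]). Indeed, for $\varepsilon\le\delta$ there is an $\varepsilon\mu^{-n}$-net with $O(\mu^{nd})$ points, and it is $(n,\varepsilon)$-spanning.

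**(E3)** A continuous, piecewise linear interval map with slopes $\pm\mu$, where $\mu>1$, has entropy $\log\mu$ [8].

For $\mu>1$ we fix such a map $Z_\mu$ on $[0,1]$ with $Z_\mu(0)=0$ and $Z_\mu(1)=1$. For example, let it rise from $0$ to $1$ and then make $j$ notches of depth $(\mu-1)/(2j)\le1$.

We begin with the convergence ball. The argument is that of [1], except that (2.1) is also used to bound the linearization error.

**Lemma 2.2.** *Statement (a) holds.*

**Proof.** Let $t=\|x\|\le\rho$. Since $\omega_0(t)\le\omega_0(\rho)<\psi(\rho)=1$, the Banach lemma gives $\|F'(x)^{-1}\|\le1/(1-\omega_0(t))$. We have
$$N_F(x)=F'(x)^{-1}\int_0^1\big(F'(x)-F'(\theta x)\big)x\,d\theta .$$
Bounding the integrand by both (2.1) and (2.2) gives
$$\|N_F(x)\|\le\frac{\psi(t)-\omega_0(t)}{1-\omega_0(t)}\,t\le\psi(t)\,t .$$
Hence every orbit starting in $U(0,\rho)$ tends to $0$, which is the only recurrent point of that ball. The recurrent points in $[-\rho,\rho]$ lie in $\{0,\pm\rho\}$. Now apply (E1). $\square$

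The next lemma produces cycles $\{a,-a\}$ at which the derivative is close to $\beta(a)$.

**Lemma 2.3.**

*(i) The function $\beta$ is well defined and continuous on $(0,R)$, and $\beta<1$. Moreover, $\beta(\rho)=1-\omega_0(\rho)$, $\sigma>\rho$, and $\beta(\sigma)=0$ if $\sigma<R$.*

*(ii) Let $\rho\le a<\sigma$ and $q=\beta(a)$. There is an odd $g\in\mathcal A(\mathbb R)$ with $g'(a)=q$ and $g(a)=2aq$. If $a>\rho$, the same is true for every $q>\beta(a)$ sufficiently close to $\beta(a)$.*

*(iii) For $\rho\le a<\sigma$ we have $\lambda(a)>2$. If $f'$ is convex, then $\lambda(a)\ge4$.*

**Proof.** From the definition of $m$,
$$0\le m(t,q')-m(t,q)\le t(q'-q)\qquad(q\le q'). \tag{2.5}$$
Thus $q\mapsto m(t,q)-2tq$ is strictly decreasing and has a unique zero $\hat q(t)$, which depends continuously on $t$. Since $m(t,1/2)\le t$, we have $\hat q\le1/2$. Consequently $\beta=\max\{1-\omega_0,\hat q\}$. As $\omega_0(\rho)<1$, this proves (i), apart from the value of $\beta(\rho)$.

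Let $0<a<R$ and $1-\omega_0(a)\le q<1$. For $0\le s\le a$ put
$$v_-(s)=\max\{1-\omega_0(s),\ q-\omega(a)+\omega(s)\},$$
$$v_+(s)=\min\{1+\omega_0(s),\ q+\omega(a)-\omega(s)\}.$$
Both functions equal $q$ at $s=a$, and we extend them by this constant. By $(\mathcal C_2)$,
$$1-\omega_0\le v_-\le v_+\le1+\omega_0,$$
and the increments of $v_\pm$ are bounded in modulus by those of $\omega$. Hence the odd functions $g_\pm(x)=\int_0^xv_\pm(|s|)\,ds$ belong to $\mathcal A(\mathbb R)$.

We have $g_-(a)=m(a,q)$. Write $M(a,q)=g_+(a)$. Convex combinations of $g_-$ and $g_+$ have derivative $q$ at $a$, and their values at $a$ fill the interval $[m(a,q),M(a,q)]$. The definition of $\psi$ gives
$$M(a,q)-2aq=a(\psi(a)-1)\qquad\text{when }q=1-\omega_0(a). \tag{2.6}$$

For $a=\rho$ and this $q$, we obtain $m(\rho,q)\le M(\rho,q)=2\rho q$. Therefore $\beta(\rho)=1-\omega_0(\rho)$, and (ii) holds with $g=g_+$.

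For $a>\rho$ we claim that $M(a,\beta(a))>2a\beta(a)$. If $\beta(a)=1-\omega_0(a)$, this follows from (2.6). Otherwise take $q=\beta(a)=\hat q(a)$. Then $v_-(s)<q<v_+(s)$ for $s<a$ close to $a$, so $2aq=m(a,q)<M(a,q)$. By continuity, $m(a,q)\le2aq<M(a,q)$ for all $q\ge\beta(a)$ close to $\beta(a)$. This proves (ii).

Finally, take $g$ from (ii) with $q=\beta(a)$. Then
$$a\beta(a)=g(a)-ag'(a)\le\int_0^a(\omega(a)-\omega(s))\,ds=\int_0^asf''(s)\,ds<a^2f''(a).$$
The last inequality is strict because $f''$ is integrable at $0$, so $sf''(s)$ cannot be constant. If $f''$ is nondecreasing, the last integral is at most $a^2f''(a)/2$. This proves (iii). $\square$

The derivative of $F\in\mathcal A(\mathbb R)$ may vanish in $[-r,r]$ even when $r<\sigma$. It is nevertheless bounded away from zero at every point whose Newton iterate stays in that interval.

**Lemma 2.4.** *Let $0<r<\sigma$ and $F\in\mathcal A(\mathbb R)$. If $0<|x|\le r$, $F'(x)\ne0$ and $|N_F(x)|\le r$, then $|F'(x)|\ge\beta(r)$.*

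**Proof.** Replacing $F$ by $-F(-\,\cdot)$ if necessary, assume $x>0$. Put $q=F'(x)$. Let $G$ agree with $F$ to the left of $x$, and with the tangent of $F$ at $x$ to the right. Then $G\in\mathcal A(\mathbb R)$ and $G'(r)=q$. Conditions (2.1) and (2.2) give $q\ge1-\omega_0(r)$ and
$$m(r,q)\le G(r)=q\,(r-N_F(x)),\qquad\text{where }0\le r-N_F(x)\le2r.$$
If $q>0$, it follows that $m(r,q)\le2rq$. If $q<0$, then $m(r,q)\le0$, and (2.5) gives $m(r,|q|)\le2r|q|$. In both cases $|q|$ belongs to the set whose minimum is $\beta(r)$. $\square$

**Lemma 2.5.** *If $\rho<r<\sigma$, then $H_{\mathbb R}(r)\le\log\overline\lambda(r)$.*

**Proof.** Let $K$ be as in the definition of $h(F,r)$. Let $K'$ be the compact invariant set of points of $K$ whose orbits avoid $(-\rho,\rho)$. By Lemma 2.2, every recurrent point of $K$ lies in $K'\cup\{0\}$. By (E1) it suffices to bound the entropy on $K'$.

In any Banach space, the relation $F(x)=F'(x)(x-N_F(x))$ gives
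$$
\begin{aligned}
F'(y)\big(N_F(y)-N_F(x)\big)={}&\big(F'(y)-F'(x)\big)\big(x-N_F(x)\big)\\
&+F(x)-F(y)-F'(y)(x-y).
\end{aligned} \tag{2.7}
$$
Let $x,y\in K'$, and put $a=|x|$ and $b=|N_F(x)|$. Both numbers lie in $[\rho,r]$, where $f''$ is uniformly continuous. By (2.2), (2.7) and Lemma 2.4,
$$|N_F(y)-N_F(x)|\le\left(\frac{(a+b)f''(a)}{\beta(r)}+o(1)\right)|y-x|$$
uniformly as $|y-x|\to0$.

Now use $\int_0^x(r+|s|)^{-1}ds$ as the coordinate of $x$. This multiplies the local expansion by $(r+a)/(r+b)+o(1)$. Since $a\le r$, the quotient $(a+b)/(r+b)$ is nondecreasing in $b$. Hence
$$\frac{a+b}{r+b}\cdot\frac{(r+a)f''(a)}{\beta(r)}\le\frac{(r+a)^2f''(a)}{2r\beta(r)}\le\overline\lambda(r).$$
As $\overline\lambda(r)\ge\lambda(r)>2$, fact (E2) applies in the new coordinate with every $\mu>\overline\lambda(r)$. $\square$

For the lower bounds we prescribe the Newton map near a cycle. We recover the function from the classical relation $F'/F=1/(x-N_F)$; see, for example, [10].

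**Lemma 2.6.** *Let $0<a,b<r<R$, and let $g\in\mathcal A(\mathbb R)$ satisfy $N_g(a)=-b$ and $N_g(-b)=a$. Suppose that $q_1=g'(a)$ and $q_2=g'(-b)$ are positive, with $|q_1-1|<\omega_0(a)$ and $|q_2-1|<\omega_0(b)$. If*
$$1<\mu<(a+b)\sqrt{\frac{f''(a)f''(b)}{q_1q_2}},$$
*then every $\mu$-Lipschitz map $T:[0,1]\to[0,1]$ is realized in $U(0,r)$ by some $F\in\mathcal A(\mathbb R)$.*

**Proof.** We may assume $T(0)=0$. Otherwise, extend $T$ affinely to $[-1/(\mu-1),0]$ so that it fixes the new left endpoint, and rescale the interval. The extension is still $\mu$-Lipschitz.

Put $\mu_1=(a+b)f''(a)/q_1$ and $\mu_2=(a+b)f''(b)/q_2$, so that $\mu<\sqrt{\mu_1\mu_2}$. For small $\varepsilon>0$ let
$$\iota_+(\xi)=a+\varepsilon\sqrt{\mu_2}\,\xi,\qquad \iota_-(\xi)=-b-\varepsilon\sqrt{\mu_1}\,\xi .$$
On $J=\iota_+([0,1])$ define $n$ by $n(\iota_+(\xi))=-\iota_-(T(\xi))$. Then $n(a)=b$, and the Lipschitz constant of $n$ is at most $\mu\sqrt{\mu_1/\mu_2}<\mu_1$.

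Set $F=g$ on $[-b,a]$, and
$$F(x)=(a+b)q_1\exp\int_a^x\frac{ds}{s+n(s)}\qquad(x\in J). \tag{2.8}$$
Continue $F$ along its tangent to the right of $J$. On $J$ we have
$$F'=\frac{F}{x+n},\qquad N_F=-n,\qquad F''=-\frac{n'F'}{x+n}\quad\text{a.e.} \tag{2.9}$$
In particular, the values and the first derivatives match at $a$.

As $\varepsilon\to0$, we have $F'\to q_1$ and $x+n\to a+b$ uniformly on $J$. For small $\varepsilon$, the strict inequalities above therefore give
$$|F'(x)-1|\le\omega_0(a),\qquad |F''(x)|\le f''(x)\quad\text{a.e. on }J.$$
Thus (2.1) and (2.2) hold on $[0,R)$.

The same construction applied to $-g(-\,\cdot)$, with the two points of the cycle interchanged, defines $F$ to the left of $-b$. The resulting function realizes $T$. $\square$

In higher dimension, (2.2) does not compare derivatives on different rays. A positively homogeneous term of degree one has a derivative that is constant along rays, so that derivative need only be continuous in the angular variable. The next construction uses this freedom.

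**Lemma 2.7.** *Statement (e) holds.*

**Proof.** *Step 1: a cycle with room for perturbation.* Fix $a\in(\rho,r)$ and put $\tau=1/\psi(a)<1$. Take $g_+$ from the proof of Lemma 2.3 with $q=1-\omega_0(a)$, and let
$$g(t)=(1-\tau)t+\tau g_+(t).$$
By (2.6), $g(a)=2ag'(a)$. Also $g'(a)=1-\tau\omega_0(a)>0$.

Choose a unit vector $e$ and a functional $\ell$ with $\|\ell\|=\ell(e)=1$. Choose a unit vector $u\in\ker\ell$ and a bounded functional $k$ with $k(e)=0$ and $k(u)=1$. Define
$$F_0(x)=x+\big(g(\ell(x))-\ell(x)\big)e .$$
Both $\omega_0(t)$ and $\omega(t)-\omega(\theta t)$ are nondecreasing in $t$, and $|\ell(x)|\le\|x\|$. Hence $F_0$ satisfies (2.1) and (2.2) with the right-hand sides multiplied by $\tau$.

*Step 2: admissible perturbations.* Fix a smooth function $\chi$ that is $0$ for $|t|\le a/3$ and $1$ for $|t|\ge2a/3$. Let $0<c<1/2$, let $w\in C^1(\mathbb R)$ be odd and supported in $[-1,1]$, and put $\delta=c+\max|w'|$. With $t=\ell(x)$ and $z=k(x)/t$, define
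$$W(x)=\chi(t)\big(tw(z)-ac\big)u,$$
where $W=0$ for $|t|\le a/3$. This is a $C^1$ operator, and
$$W'(x)v=\Big[\chi'(t)\big(tw(z)-ac\big)\ell(v)+\chi(t)\Big(\big(w(z)-zw'(z)\big)\ell(v)+w'(z)k(v)\Big)\Big]u .$$

The variable $z$ is constant along each ray. For fixed $z$, this expression varies with $t$ only where $a/3\le|t|\le2a/3$. Along the ray $sx$ we have $dt/ds=t/s$. Consequently there is a constant $C$, independent of $c$ and $w$, such that for all unit vectors $x$ and all $s>0$,
$$\|W'(sx)\|\le C\delta,\qquad \Big\|\frac{d}{ds}W'(sx)\Big\|\le\frac{C\delta}{s}.$$
Both left-hand sides vanish for $s\le a/3$. For $s\ge a/3$ we have $\omega_0(s)\ge\omega_0(a/3)>0$ and $sf''(s)\ge(a/3)f''(a/3)>0$.

Thus, if $\delta$ is small, the two left-hand sides are at most $(1-\tau)\omega_0(s)$ and $(1-\tau)f''(s)$, respectively. It follows that $F=F_0+W\in\mathcal A(\mathcal X)$. We also require $\delta<1$.

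*Step 3: the Newton map.* Put $\Psi(z)=z+w(z)$, and let $\Pi$ be the plane spanned by $e$ and $u$. For $x=t(e+zu)$ with $t$ near $\pm a$,
$$F(x)=g(t)e+\big(t\Psi(z)-ac\big)u .$$
Let $t=\pm a$. The restriction of $F'(x)$ to $\Pi$ is triangular, with positive diagonal entries $g'(a)$ and $\Psi'(z)$. Since $F'(x)$ induces the identity on $\mathcal X/\Pi$, it is invertible and $N_F(x)\in\Pi$. Moreover,
$$F'(x)N_F(x)=F'(x)x-F(x)=-tg'(a)e+ac\,u .$$
Solving this triangular system gives
$$N_F(x)=-t(e+z_1u),\qquad z_1=z-\frac{\Psi(z)+ac/t}{\Psi'(z)}. \tag{2.10}$$

*Step 4: the choice of $w$.* Let $T:[0,1]\to[0,1]$ be continuous, and fix a small $c$. On $[c,c+\varepsilon]$ define
$$n(z)=c+\varepsilon T\Big(\frac{z-c}{\varepsilon}\Big),\qquad \Psi(z)=-c+2c\exp\int_c^z\frac{ds}{s+n(s)} .$$
Then $w(z)=\Psi(z)-z$ vanishes at $c$, and $w'\to0$ uniformly on this interval as $\varepsilon\to0$.

Extend $w$ along its tangents at the two endpoints. Multiply it by a fixed smooth cutoff that is supported in $(0,1)$ and equals $1$ near $c$, and reflect it oddly. The extension still satisfies $\max|w'|\to0$ as $\varepsilon\to0$. Choosing first $c$ and then $\varepsilon$ small, we meet the requirement of Step 2 and also have $a(1+c+\varepsilon)<r$.

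By (2.10) and the oddness of $\Psi$,
$$N_F(\pm ae+azu)=\mp ae+a\,n(z)u\qquad(c\le z\le c+\varepsilon).$$
Hence $F$ realizes $T$ in $U(0,r)$.

For the last assertion, let $T(0)=0$ and let $T$ be a rescaled copy of $Z_{j+1}$ on $[2^{-j},2^{1-j}]$ for each $j\ge1$. This map is continuous, and $h(T)=\infty$ by (E3). $\square$

**Proof of Theorem 2.1.** Statements (a) and (e) are Lemmas 2.2 and 2.7.

Let $\rho<r<\sigma$ and $1<\mu<\lambda(r)$. By continuity, there is $a\in(\rho,r)$ with $\lambda(a)>\mu$. Choose $q\in(\beta(a),1)$ so close to $\beta(a)$ that Lemma 2.3(ii) applies and $2af''(a)/q>\mu$. Then $|q-1|<\omega_0(a)$, so Lemma 2.6 with $b=a$ realizes every $\mu$-Lipschitz map.

Taking $T=Z_\mu$ and letting $\mu\uparrow\lambda(r)$ gives the lower bound in (2.3). The upper bound is Lemma 2.5. Both bounds tend to $\log\lambda(\rho)$ as $r\downarrow\rho$, and Lemma 2.3 then gives (2.4).

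If $f'$ is convex, then $\overline\lambda=\lambda\ge4$, which proves (c). If $\sigma<R$, then $\lambda(r)\to\infty$ as $r\uparrow\sigma$. Since $H_{\mathbb R}$ is nondecreasing, (d) follows. $\square$

**Remark 2.8.** (a) Since $\lambda>2$, the full tent map can be realized on the line in every ball of radius $r\in(\rho,R)$. Cycles of all even periods then occur together.

(b) In some spaces, infinite entropy already occurs on the sphere of radius $\rho$. Suppose that $\mathcal X$ contains vectors $e,u$ with $\|se+tu\|=\max\{|s|,|t|\}$ for all $s,t$. This holds in $C[0,1]$, the space of [1, Example 3.5]. Use these vectors in Lemma 2.7, with $a=\rho$ and $\tau=1$. The contributions of $F_0$ and $W$ to (2.1) and (2.2) now combine through a maximum, so the margin $1-\tau$ is not needed. The two segments lie on the sphere, and hence $H_{\mathcal X}(\rho)=\infty$.

## 3. Special cases and examples

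Unless stated otherwise, $R=\infty$ in this section.

### 3.1. Entropy under a Hölder-type condition

**Proposition 3.1.** *Let $\omega_0(t)=L_0t^p$ and $\omega(t)=Lt^p$, where $0<L_0\le L$ and $0<p\le1$. Put*
$$L_*=L-(L-L_0)\Big(\frac{L-L_0}{L+L_0}\Big)^{1/p}.$$
*Then*
$$\rho=\Big(\frac{p+1}{(p+1)L_0+pL_*}\Big)^{1/p},\qquad \lim_{r\downarrow\rho}H_{\mathbb R}(r)=\log\frac{2(p+1)L}{L_*}.$$
*Moreover, $H_{\mathbb R}(r)=\log\lambda(r)$ whenever $\rho<r<\sigma$ and*
$$(1+\rho/r)^2(\rho/r)^{p-1}\le4. \tag{3.1}$$
*Condition (3.1) holds for all $r>\rho$ sufficiently close to $\rho$.*

**Proof.** The two entries of the minimum defining $\psi$ agree when $\theta^p=(L-L_0)/(L+L_0)$. Integration gives
$$\psi(t)=\Big(L_0+\frac{pL_*}{p+1}\Big)t^p .$$
This determines $\rho$, and (2.4) gives the jump.

The logarithm of $(r+t)^2t^{p-1}$ is convex in $\log t$, so its maximum on $[\rho,r]$ is attained at an endpoint. Condition (3.1) says that it is attained at $r$, and then $\overline\lambda(r)=\lambda(r)$. Finally, $(1+s)^2s^{p-1}$ has value $4$ and derivative $4p>0$ at $s=1$. $\square$

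**Remark 3.2.** The radius $\varrho_0$ of [1, Proposition 3.1] is obtained from $\rho$ by replacing $L_*$ with $L$. When $L_0<L$ it is strictly smaller than $\rho$, so the optimality asserted there does not hold in that case. Theorem 2.1 shows that enlargement stops at $\rho$, even if convergence is weakened to zero entropy.

The lower bounds do not depend on a lack of smoothness.

**Proposition 3.3.** *For the majorants of Proposition 3.1, let $\rho<r<\sigma$ and $r<R_1<\infty$. The supremum of $h(P,r)$ over the real polynomials $P$ with $P(0)=0$ that satisfy (2.1) and (2.2) on $[-R_1,R_1]$ is at least $\log\lambda(r)$.*

**Proof.** Let $1<\mu<\lambda(r)$. Let $T$ be the continuous map that is a rescaled copy of $Z_\mu$ on $[1/3,2/3]$ and is constant on each remaining third. Take $F\in\mathcal A(\mathbb R)$ realizing $T$ in $U(0,r)$, on intervals $J_\pm$.

If $P$ is sufficiently $C^1$-close to $F$, then $N_P(J_\pm)\subset J_\mp$, and $N_P^2$ is uniformly close to $N_F^2$ on $J_+$. The entropy of continuous interval maps is lower semicontinuous in the uniform topology [7]. Hence $\liminf h(P,r)\ge\log\mu$ as $P\to F$ in $C^1$. It remains to approximate $F$ by admissible polynomials.

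Put $A=F'-1$ and, for small $\eta>0$,
$$A_1=(1-\eta)\operatorname{sgn}(A)\max\{|A|-\eta,0\}.$$
This function vanishes near $0$ and satisfies
$$|A_1(x)|\le(1-\eta)\omega_0(|x|),\qquad |A_1'(x)|\le(1-\eta)f''(|x|)\quad\text{a.e.}$$
A sufficiently fine mollification $A_2$ also vanishes near $0$, and it satisfies these bounds on $[-R_1,R_1]$ with $1-\eta/2$ in place of $1-\eta$.

Choose a polynomial $P$ with $P(0)=0$, $P'(0)=1$ and $|P''-A_2'|\le\eta'$ on that interval. Then $|P'(x)-1-A_2(x)|\le\eta'|x|$. Both $f''(t)$ and $\omega_0(t)/t$ have positive lower bounds on $(0,R_1]$, so $P$ is admissible for small $\eta'$. These polynomials approach $F$ in $C^1$ as the three approximation parameters tend to zero. $\square$

**Example 3.4.** Convexity cannot simply be omitted from Theorem 2.1(c), because an asymmetric cycle may produce more entropy than a symmetric one.

Take $L_0=1$, $b=(2/3)^{1/p}$ and $a=b/2$. For $t\in\{a,b\}$ put $q_t=1-t^p$. In the notation of Lemma 2.3,
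$$\frac{m(t,q_t)}t=1-\frac{t^p}{p+1},\qquad \lim_{L\to\infty}\frac{M(t,q_t)}t=1+\frac{t^p}{p+1}.$$
As $p\to0$, these quantities tend to $1/3$ and $5/3$. Meanwhile $(a+b)q_t/t$ tends to $1$ for $t=a$ and to $1/2$ for $t=b$. Choose $p$ small and then $L$ large. Then
$$m(t,q)<(a+b)q<M(t,q)$$
for $t\in\{a,b\}$ and all $q$ slightly larger than $q_t$.

Using convex combinations of $g_\pm$ separately on the two half-lines, we obtain a cycle $\{a,-b\}$ as in Lemma 2.6. Therefore
$$H_{\mathbb R}(r)\ge\log\Lambda\quad(r>b),\qquad\text{where }\Lambda=(a+b)\sqrt{\frac{f''(a)f''(b)}{q_aq_b}}.$$
The existence of the cycle gives $\rho\le a<b$, and $\omega_0(b)<1$ gives $b<\sigma$. Since $\beta(b)\ge q_b$,
$$\frac{\Lambda^2}{\lambda(b)^2}\ge\frac9{16}\,2^{1-p}\,\frac{q_b}{q_a}\longrightarrow\frac98\qquad(p\to0).$$
Thus, for small $p$ and large $L$, we have $H_{\mathbb R}(r)>\log\lambda(r)$ when $r$ is slightly larger than $b$.

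### 3.2. Entropy under Lipschitz conditions

**Proposition 3.5.** *Let $\omega_0(t)=L_0t$ and $\omega(t)=Lt$, where $0<L_0\le L$. Then*
$$\rho=\frac{2(L+L_0)}{L_0(5L+L_0)},\qquad \sigma=\frac{1+\sqrt{1+L_0/L}}{L_0},\qquad \lambda(\rho)=\frac{4L(L+L_0)}{L_0(3L-L_0)},$$
*and*
$$
H_{\mathbb R}(r)=\begin{cases}
0,& r\le\rho,\\[1mm]
\log\dfrac{2Lr}{1-L_0r},& \rho<r\le\dfrac2{3L_0},\\[3mm]
\log\dfrac{2Lr}{1+(2L+L_0)r-\sqrt{(L+L_0)\,r\,\big((4L+L_0)r+2\big)}},& \dfrac2{3L_0}<r<\sigma,\\[4mm]
\infty,& r\ge\sigma .
\end{cases}
$$

**Proof.** The values of $\rho$ and $\lambda(\rho)$ follow from Proposition 3.1. For $1-L_0r\le q\le1$,
$$m(r,q)=r-\frac{L_0r^2}2+\frac{(q-1+L_0r)^2}{2(L+L_0)}.$$
Hence $\beta(r)=1-L_0r$ exactly when $r\le2/(3L_0)$.

For larger $r$, $\beta(r)$ is the smaller root of the quadratic equation obtained by setting this expression equal to $2rq$. That root is the denominator in the third line. It is positive exactly when $1+2Lr-LL_0r^2>0$, which determines $\sigma$. Now apply Theorem 2.1. $\square$

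Formula (1.3) is the case $L_0=L=1$. The table gives further values. Its last two rows use the constants of [1, Examples 3.3 and 3.5], and they describe the whole class of equations with those constants.

| $(L_0,L)$ | Radius in [1] | $\rho$ | Entropy jump on the line | $\sigma$ |
|---|---|---|---|---|
| $(1,1)$ | 0.6667 | 0.6667 | $\log 4$ | 2.4142 |
| $(e-1,e)$ | 0.3249 | 0.3373 | $\log 4.362$ | 1.3255 |
| $(7.5,15)$ | 0.0667 | 0.0727 | $\log 4.8$ | 0.2966 |

**Example 3.6.** In the setting of Proposition 3.5, a single scalar equation exhibits the whole jump.

Put $q=1-L_0\rho$ and $\mu=\lambda(\rho)=2L\rho/q$, and take $g$ from Lemma 2.3(ii) with $a=\rho$. Define $n(\rho)=\rho$, and let $n$ be a rescaled copy of $Z_\mu$ on each interval
$$J_j=\rho+\varepsilon\,[(3/4)^{j+1},(3/4)^j]\qquad(j\ge0).$$
Then $n$ is $\mu$-Lipschitz on $[\rho,\rho+\varepsilon]$, and
$$\tfrac34(x-\rho)\le n(x)-\rho\le\tfrac43(x-\rho).$$

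Let $F=g$ on $[0,\rho]$. Define $F$ on $[\rho,\rho+\varepsilon]$ by (2.8) with $a=b=\rho$ and $q_1=q$. Continue it along its tangent and extend it oddly. Integrating $(\log F')'=-n'/(x+n)$ gives
$$F'(x)=q-\frac q{2\rho}\big(n(x)-\rho\big)+O\big((x-\rho)^2\big),$$
uniformly for small $\varepsilon$. Also,
$$\frac q{2\rho}=\frac{L_0(3L-L_0)}{4(L+L_0)}<\frac34L_0 .$$
Hence $1-L_0x\le F'(x)\le q$ on $[\rho,\rho+\varepsilon]$ when $\varepsilon$ is small. By (2.9), $|F''|\le\mu q/(2\rho)=L$ there. Thus $F\in\mathcal A(\mathbb R)$.

Each pair $\pm J_j$ realizes $Z_\mu$, and these intervals shrink to $\pm\rho$. Consequently
$$h(F,r)=0\quad(r\le\rho),\qquad h(F,r)\ge\log\lambda(\rho)\quad(r>\rho).$$

We finally compare the radial condition with the ordinary Lipschitz condition
$$\|F'(x)-F'(y)\|\le L\|x-y\|\qquad(x,y\in\mathcal X). \tag{3.2}$$
The two coincide on the line. Let $H^{\rm Lip}_{\mathcal X}(r)$ be the supremum of $h(F,r)$ over those $F\in\mathcal A(\mathcal X)$ that satisfy (3.2).

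**Proposition 3.7.** *For the majorants of Proposition 3.5, let $\dim\mathcal X=d<\infty$ and $\rho<r<1/L_0$. Then*
$$H^{\rm Lip}_{\mathcal X}(r)\le d\log\frac{2Lr}{1-L_0r}. \tag{3.3}$$
*If $\mathcal X=\mathbb R^d$ with the maximum norm, equality holds for $\rho<r\le2/(3L_0)$, and*
$$\lim_{r\downarrow\rho}H^{\rm Lip}_{\mathcal X}(r)=d\log\lambda(\rho).$$

**Proof.** Let $x,y$ lie in an invariant subset of $\overline U(0,r)$. By (2.1), (2.7) and (3.2),
$$\|N_F(y)-N_F(x)\|\le\frac{2Lr+\tfrac12L\|y-x\|}{1-L_0r}\,\|y-x\|.$$
Fact (E2) gives (3.3).

For the maximum norm and $g\in\mathcal A(\mathbb R)$, the operator $F(x)=(g(x_1),\dots,g(x_d))$ satisfies (2.1) and (3.2). Its Newton map is the product of $d$ copies of $N_g$. Hence $H^{\rm Lip}_{\mathcal X}(r)\ge d\,H_{\mathbb R}(r)$, and Proposition 3.5 gives both remaining assertions. $\square$

**Remark 3.8.** For $d\ge2$, the finite bound (3.3) contrasts with $H_{\mathcal X}(r)=\infty$. Replacing (3.2) by its radial version preserves convergence on $U(0,\rho)$, but it removes every bound on the entropy immediately outside that ball.

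Two values remain undetermined here. One is $H_{\mathbb R}(r)$ for nonconvex $f'$ at radii where the bounds in (2.3) differ. The other is the jump of $H^{\rm Lip}_{\mathcal X}$ for general norms, including the Euclidean norm in dimension $d\ge2$.
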